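\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{H_{\mathrm{s}}}
\newcommand{\supp}{\mathrm{supp}}

\allowdisplaybreaks[2]

\begin{document}

\title{A Short Proof of the Hybrid Bound for Classical Privacy Amplification via Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the hybrid bound of
Watanabe and Hayashi. That bound uses the R\'enyi entropy and the
inf-spectral entropy to estimate from below the longest key that some
function can extract against classical side information. The existing
argument smooths the source and applies the leftover hash lemma.
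We use neither step. We replace the sign function in the variational
distance by a clipped linear function, and average over one value of a
random function at a time. The bound comes out without its rounding
loss of one nat. The proof uses a fully random function, which suffices
for the theorem, and it does not cover general universal hash families.
\end{abstract}

\section{Introduction}

In privacy amplification \cite{bbcm}, a random variable $X$ is compressed
into a key that looks uniform to an eavesdropper, Eve, who holds a
correlated variable $Z$. Two standard non-asymptotic guarantees on the
key length are the min-entropy bound \cite{renner} and the exponential
bound \cite{hayashi}. Watanabe and Hayashi found that neither dominates
the other, and proved a hybrid bound that interpolates between them
\cite[Theorem 6]{wh}.

Their proof removes the atypical outcomes from the source, applies the
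leftover hash lemma to the sub-normalized remainder, and returns to the
true source by the triangle inequality. The same pattern, a decomposition
followed by a second moment estimate, underlies the related bounds of
Yassaee, Aref, and Gohari \cite[Theorem 1]{yag} and of Renes
\cite[Theorem 1]{renes}. It also underlies the bound of Yang, Schaefer,
and Poor \cite[Lemma 2]{ysp}, which refines the hybrid bound.
Regula and Tomamichel \cite{rt} recently extended this method to quantum
side information in a tight form, and Regula and Cheng \cite{rc}
recast the result as a hypothesis test with a quadratic constraint.
Dupuis \cite{dupuis} avoided smoothing for the exponential bound, by
complex interpolation between a first and a second moment estimate.

The purpose of this paper is to prove the hybrid bound without
decomposing the source and without computing a second moment.
The idea is as follows. Choose the values $F(x)$ independently and
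uniformly, and let $\Delta$ be the deviation of $\Pr\{F(X)=s,Z=z\}$ from
its ideal value, for the chosen $F$. Eve's best test is the sign of
$\Delta$. On average, an outcome $x$ helps her only to the extent that
the test changes when $F(x)$ changes. The sign can jump however small
the probability of $x$ is, so we replace it by a ramp, at a small
additive cost. An increment of the ramp is limited both by its height
and by its slope. The first limit produces the tail probability that
defines the inf-spectral entropy, and the second produces the R\'enyi
entropy. Thus one estimate covers typical and atypical outcomes together.

The devices we use are familiar in other subjects. The ramp is Huber's
clipping function \cite{huber}. Conditioning on all but one term of a
Bernoulli sum is the opening step of the Stein--Chen method \cite{chen}.
Softening a threshold so that one sample has little influence is the
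stability argument of learning theory \cite{be}. We are not aware of an
earlier use of this combination for privacy amplification.
The pointwise estimate that introduces the order of the R\'enyi entropy
at the end of our proof is taken from \cite{wh}.

Section \ref{sec:pre} fixes the definitions. Section \ref{sec:hybrid}
contains the proof, which relies on no cited result.
Section \ref{sec:comparison} compares it with the existing argument.

\section{Preliminaries}
\label{sec:pre}

The definitions in this section are those of \cite{wh}.
Logarithms are natural and alphabets are finite
(see Remark \ref{rem:boundary} for countable alphabets).

\subsection{Problem Formulation}

Let $(X,Z)$ have distribution $P_{XZ}$ on ${\cal X}\times{\cal Z}$.
A function $f:{\cal X}\to{\cal S}$ produces the key $S=f(X)$, whose
distance from an ideal key is
\begin{equation*}
d(f|P_{XZ}) = \frac12 \sum_{s,z}
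\left| P_{SZ}(s,z) - \frac{P_Z(z)}{|{\cal S}|} \right| .
\end{equation*}
The optimal key length $\ell(P_{XZ},\varepsilon)$ is the supremum of
$\log|{\cal S}|$ over all ${\cal S}$ and $f$ with
$d(f|P_{XZ})\le\varepsilon$. It is infinite for $\varepsilon\ge1$, so
only $\varepsilon<1$ needs to be considered.

\subsection{R\'enyi Entropy and Inf-Spectral Entropy}

A \emph{reference distribution} is a distribution $R_Z$ on ${\cal Z}$
with $\supp(P_Z)\subset\supp(R_Z)$. For $z\in\supp(R_Z)$, put
\begin{equation*}
L(x,z) = \frac{P_{XZ}(x,z)}{R_Z(z)} .
\end{equation*}
We write $L$ for the positive random variable $L(X,Z)$.

\begin{definition}
For $\theta>0$ and $0\le\delta<1$, the conditional R\'enyi entropy and
the conditional inf-spectral entropy relative to $R_Z$ are
\begin{align*}
H_{1+\theta}(P_{XZ}|R_Z) &= -\frac1\theta \log \E[L^\theta], \\
\Hs^\delta(P_{XZ}|R_Z) &= \sup\{ r : \Pr\{-\log L\le r\}\le\delta \}.
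\end{align*}
At $\theta=0$, the product $\theta H_{1+\theta}(P_{XZ}|R_Z)$ is $0$.
\end{definition}

If $r=\Hs^\delta(P_{XZ}|R_Z)$, then $\Pr\{-\log L\le r'\}\le\delta$ for
every $r'<r$. Letting $r'$ increase to $r$ gives
\begin{equation}
\label{eq:tail}
\Pr\{L>e^{-r}\}\le\delta .
\end{equation}

\section{Hybrid Bound}
\label{sec:hybrid}

We first bound the average security of a random function. The bound has
the same shape as the dependence testing bound of channel coding
\cite{ppv}.

\begin{lemma}
\label{lem:main}
Let $|{\cal S}|=M$, and let the values $F(x)$, $x\in{\cal X}$, be
independent and uniform on ${\cal S}$. For every $\eta>0$ and every
reference distribution $R_Z$,
\begin{equation*}
\E_F[d(F|P_{XZ})] \le \frac{\eta}{2}
+ \E\left[\min\left\{1,\frac{M-1}{8\eta}L\right\}\right].
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\psi(t)=\max\{-1,\min\{1,t\}\}$. Then
\begin{equation}
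\label{eq:clip}
|t| \le \tfrac14 + t\,\psi(t),
\end{equation}
since $|t|-t\psi(t)$ is $|t|-t^2$ on $[-1,1]$ and $0$ elsewhere.

Fix $s\in{\cal S}$ and $z\in\supp(R_Z)$. Put $a=4\eta R_Z(z)/M$,
$\xi_x=\mathbf{1}[F(x)=s]-1/M$, and
\begin{equation*}
\Delta = P_{SZ}(s,z)-\frac{P_Z(z)}{M} = \sum_x P_{XZ}(x,z)\,\xi_x .
\end{equation*}
Taking $t=\Delta/a$ in Eq.~(\ref{eq:clip}) gives
\begin{equation}
\label{eq:linear}
\E_F|\Delta| \le \frac{\eta R_Z(z)}{M}
+ \sum_x P_{XZ}(x,z)\,\E_F[\xi_x\psi(\Delta/a)].
\end{equation}
For a given $x$, condition on all values of $F$ other than $F(x)$.
Then $\xi_x$ is $1-1/M$ with probability $1/M$, and $-1/M$ otherwise.
The corresponding values of $\Delta/a$ are $t+u$ and $t$, where $t$ is
fixed by the conditioning and $u=P_{XZ}(x,z)/a=ML(x,z)/(4\eta)$.
Since $\psi(t+u)-\psi(t)\le\min\{2,u\}$, the conditional mean of
$\xi_x\psi(\Delta/a)$ is
\begin{align}
&\frac{M-1}{M^2}\bigl[\psi(t+u)-\psi(t)\bigr] \nonumber\\
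&\qquad\le \frac2M \min\left\{1,\frac{M-1}{8\eta}L(x,z)\right\}.
\label{eq:one-value}
\end{align}
Insert this into Eq.~(\ref{eq:linear}), sum over $s$ and $z$, and
divide by $2$.
\end{IEEEproof}

\begin{theorem}
\label{thm:hybrid}
For every $0<\eta\le\varepsilon<1$, every $0\le\theta\le1$, and every
reference distribution $R_Z$,
\begin{align}
\ell(P_{XZ},\varepsilon) \ge{}& \theta H_{1+\theta}(P_{XZ}|R_Z) \nonumber\\
&+(1-\theta)\Hs^{\varepsilon-\eta}(P_{XZ}|R_Z) + \log 4\eta^2 .
\label{eq:hybrid}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $r=\Hs^{\varepsilon-\eta}(P_{XZ}|R_Z)$ and
\begin{equation*}
M=\left\lceil \frac{4\eta^2 e^{(1-\theta)r}}{\E[L^\theta]} \right\rceil ,
\end{equation*}
so that $\log M$ is at least the right-hand side of Eq.~(\ref{eq:hybrid}).
If $L\le e^{-r}$, then $e^{(1-\theta)r}L\le L^\theta$. Hence
\begin{equation}
\label{eq:pointwise}
\min\left\{1,\frac{M-1}{8\eta}L\right\}
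\le \mathbf{1}[L>e^{-r}] + \frac{\eta}{2}\,\frac{L^\theta}{\E[L^\theta]} .
\end{equation}
By Lemma \ref{lem:main} and Eq.~(\ref{eq:tail}),
\begin{equation*}
\E_F[d(F|P_{XZ})] \le \frac\eta2+(\varepsilon-\eta)+\frac\eta2=\varepsilon .
\end{equation*}
Some realization $f$ of $F$ therefore has $d(f|P_{XZ})\le\varepsilon$.
\end{IEEEproof}

Maximizing over $\theta$ and $R_Z$ yields \cite[Theorem 6]{wh}, whose
right-hand side has an additional term $-1$. In particular, $\theta=0$
yields the min-entropy bound in the spectral form of
\cite[Theorem 2]{wh}. For the fully random function, the exponential
bound also follows from Lemma \ref{lem:main}.

\begin{corollary}
\label{cor:exp}
Let $F$ and $R_Z$ be as in Lemma \ref{lem:main}. For $0<\theta\le1$ and
$\rho=\theta/(1+\theta)$,
\begin{equation*}
\E_F[d(F|P_{XZ})] \le \frac{17}{16}\,
M^\rho e^{-\rho H_{1+\theta}(P_{XZ}|R_Z)} .
\end{equation*}
\end{corollary}

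\begin{IEEEproof}
Let $A=M^\rho e^{-\rho H_{1+\theta}(P_{XZ}|R_Z)}$, so that
$M^\theta\E[L^\theta]=A^{1+\theta}$. Take $\eta=A/8$ in
Lemma \ref{lem:main} and use $\min\{1,v\}\le v^\theta$ for $v\ge0$.
The result is at most $A/16+A^{-\theta}M^\theta\E[L^\theta]=17A/16$.
\end{IEEEproof}

Bounds of this form are due to Hayashi \cite{hayashi}, and the prefactor
$1$ is known \cite{rt}. The corollary only shows that the same lemma
covers this regime.

\begin{remark}
No positive absolute constant can be added to the right-hand side of
Eq.~(\ref{eq:hybrid}). Let $X$ and $Z$ be constant and $R_Z=P_Z$, so that
both entropies vanish. Every $f$ has $d(f|P_{XZ})=1-1/|{\cal S}|$, and
so $\ell(P_{XZ},\varepsilon)=0$ for $\varepsilon<1/2$. With
$\eta=\varepsilon$, the right-hand side of Eq.~(\ref{eq:hybrid}) tends
to $0$ as $\varepsilon$ increases to $1/2$.
\end{remark}

\begin{remark}
\label{rem:boundary}
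The conventions of Section \ref{sec:pre} lose no cases. Read
$0\cdot\infty$ as $0$, and note that there is nothing to prove when the
right-hand side of Eq.~(\ref{eq:hybrid}) is $-\infty$. For countable
alphabets the proof is unchanged, because the sums in the proof of
Lemma \ref{lem:main} converge absolutely. The support condition on
$R_Z$ is also imposed in \cite{wh}. If it fails, put $L(x,z)=\infty$
wherever $R_Z(z)=0$, so that only $\theta=0$ with finite $r$ is at issue.
Each such $z$ contributes at most $P_Z(z)$ to $d(f|P_{XZ})$, and the
indicator in Eq.~(\ref{eq:pointwise}) already accounts for this amount.
\end{remark}

\section{Comparison with the Existing Proof}
\label{sec:comparison}

When the leftover hash lemma is written out, the proof in \cite{wh} has
the following steps (see \cite[Section 3.2]{renes} for a complete
account of the first five).
\begin{enumerate}
\item Truncate $P_{XZ}$, and extend the security criterion to
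sub-normalized functions.
\item Use the triangle inequality to pay for the truncation, both in the
joint distribution and in Eve's marginal.
\item Pass from the $\ell_1$ norm to a weighted $\ell_2$ norm by the
Cauchy--Schwarz inequality.
\item Move the expectation inside the square root by Jensen's inequality.
\item Expand the square over pairs $(x,x')$, and cancel the off-diagonal
terms by the collision property.
\item Bound the diagonal terms by the R\'enyi entropy of order
$1+\theta$, and choose $|{\cal S}|$.
\end{enumerate}
Our proof keeps step 6, as Eq.~(\ref{eq:pointwise}). Steps 1--5 are
replaced by the scalar inequality in Eq.~(\ref{eq:clip}) and the
two-point average in Eq.~(\ref{eq:one-value}). The source is never
modified, and no sum over pairs occurs. The only quadratic fact left is
$|t|-t^2\le1/4$. The threshold $r$ plays no role until the average over
$F$ has been taken.

The saving does not come merely from choosing a fully random function.
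The proof in \cite[Appendix A]{yag} makes the same choice, and still
decomposes the source and estimates a variance. On the other hand,
Eq.~(\ref{eq:one-value}) needs $F(x)$ to be independent of all the other
values jointly. This costs nothing in Theorem \ref{thm:hybrid}, since
$\ell(P_{XZ},\varepsilon)$ is a supremum over all functions, but the
existing proof also shows that $f$ can be found in any universal$_2$
family, and ours does not. Finally, our contribution is the argument
and not the strength of the estimates. Lemma \ref{lem:main}, and with it
the removal of the term $-1$, can also be obtained by truncation and an
exact variance computation.

\section{Conclusions}

We have proved the hybrid bound for classical side information, over its
whole range of parameters, by clipping Eve's test in place of smoothing
the source. The inf-spectral and R\'enyi terms correspond to the height
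and the slope of a single function. Whether an operator version of the
clipping step gives a comparably short proof of the quantum bounds in
\cite{rt} is left open.

\end{document}
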